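# Sharing Channels for Remote Inference with Receiver Memory: An Asymptotically Exact Worst-Case Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote inference systems in which $M$ sources share $N$ channels and each predictor uses the history delivered from its own source. Inference gains are bounded and nonnegative, scheduling is signal-agnostic, and transmissions are non-preemptive, with i.i.d. durations of finite mean for each source. We ask what fraction of the relaxed optimum, which constrains only the average channel use, a feasible scheduler can guarantee. For large $N$, the answer depends on one parameter: the ratio $R\ge1$ of the predictors' memory window to one plus the spare buffer space at the transmitters. For $N\ge2$, the worst-case fraction is within $6\sqrt{(\ln N)/N}$ of the root $\alpha\in(0,1]$ of $\alpha-1-\ln\alpha=(\ln R)/N$. The guarantee is attained by separate single-source schedules and a multiplexer that knows nothing about the inference tasks. No Markov, indexability, or global attractor condition is needed. When the buffers cover the windows, the fraction is at least $1/256$ for every $N$ and tends to one as $N$ grows, uniformly over all systems. For any fixed buffer size and $M>N$, it can equal $N/M$. The large-$N$ guarantee extends to signal-aware scheduling of independent stationary sources.

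## I. Introduction

In a remote inference system, a predictor estimates a time-varying target from features that a sensor sends over a shared network. The usual summary of the predictor's knowledge is the Age of Information (AoI) [2],
$$\Delta(t)=t-U(t),$$
where $U(t)$ is the generation time of the newest delivered feature.

Shisher, Sun, and Hou [1] showed that the inference error need not increase with the AoI when the data are not Markovian. They introduced the selection-from-buffer model, in which a transmitter may send an older feature. They also gave a multi-source policy that is asymptotically optimal when transmission times are bounded, error curves are eventually constant, and a global attractor condition holds.

Their analysis raises a further question. For non-Markovian data, the newest feature is in general not a sufficient statistic, so the predictor should use its history. A missed transmission can then spoil many later predictions, and a new packet no longer resets the receiver. It is unclear whether such sources can still be designed separately and then share channels efficiently.

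We show that the answer is governed by the transmitter buffer. Our contributions are the following:

- We determine the worst-case ratio between the feasible and relaxed optima to within $O(\sqrt{(\ln N)/N})$, for every ratio of window to spare buffer (Theorem 1). The bounds are uniform over the number of sources, their bounded nonnegative gain functions, and their finite-mean transmission time distributions.

- When the buffers cover the windows, we obtain a constant fraction of the relaxed optimum for every $N$, including $N=1$ (Theorem 2). This includes Bayes predictors with unlimited memory and unlimited buffers. With buffers of any fixed size, there are systems in which no scheduler improves on dedicating the channels to $N$ sources.

- We design a *paced multiplexer* that postpones packets instead of dropping them. It keeps a source on schedule with high probability conditional on that source's entire schedule. The guarantee therefore holds even if all the value lies in rare slots.

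- We extend the lower bound of Theorem 1 to signal-aware scheduling when the sources are independent and stationary (Theorem 3).

### A. Related Works

Receiver memory was shown to reduce the estimation error for non-Markovian sources in [3]. Full-history estimation of correlated Wiener processes was studied in [4]. We assume no signal model. We also do not solve the single-source problem, but reduce the multi-source problem to it.

The relaxation is due to Whittle [5]. The asymptotic optimality results in [1], [6], [7] use attractor conditions. Later work removed these conditions by following a simulated copy of each arm [8], and treated heterogeneous arms [9]. We borrow the idea of a simulated copy. Those guarantees concern finite-state arms and depend on synchronization or mixing parameters, which are not bounded over the systems considered here.

The closest quantitative result is the contention resolution scheme of Aminian, Niazadeh, and Nuti [10]. It accepts a request for $L$ resources of capacity $k$ with probability $1-\sqrt{2\ln L/k}-O(1/\sqrt k)$. Without spare buffer, our lower bound has the same form, with the window length in place of $L$. The new points are that buffering divides this parameter, even under heavy-tailed non-preemptive service, and that time-invariant inference tasks attain the resulting bound.

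Our proofs also use fluid queues as in network calculus [11], the maximal ergodic inequality [12], a variant of the random-radius technique for metric partitions [13], and secret sharing [14].

## II. Remote Inference with Receiver Memory: Model and Problem Formulation

### A. Status Updating Model

In each slot $t=0,1,\ldots$, source $m\in\{1,\ldots,M\}$ generates a feature $X_{m,t}$, and predictor $m$ infers a target $Y_{m,t}$. A buffer of size $B$ holds the $B$ newest features generated so far, and any of them may be sent.

A feature submitted in slot $S$ with transmission time $T$ occupies a channel in slots $S,\ldots,S+T-1$. It is delivered and acknowledged at the start of slot $S+T$. Transmission times are independent positive integers. Those of one source are identically distributed with finite mean. A source uses at most one channel at a time, and $c_m(t)\in\{0,1\}$ indicates whether it uses one in slot $t$.

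Policies are causal and may be randomized. Except in Theorem 3, they are *signal-agnostic*: they do not observe feature or target values.

### B. Inference Gain

Let $A_m(t)\subset\{1,2,\ldots\}$ be the set of ages of all features delivered from source $m$ by slot $t$. The gain of source $m$ in that slot is $v_m(A_m(t))$, where $v_m$ is bounded and nonnegative. Each source has a *window* $H_m$ of one of two kinds:

- $H_m<\infty$, and $v_m(A)$ is an arbitrary function of $A\cap[1,H_m]$.
- $H_m=\infty$, and $v_m$ is non-decreasing under inclusion.

**Example 1.** Let $p_m$ be an error curve as in [1] that is constant from age $H_m$ onward. The model of [1] corresponds to $v_m(A)=w_m[\max p_m-p_m(\min(A\cup\{H_m\}))]$, where $w_m>0$ is a weight.

**Example 2 (Bayes predictor).** For stationary data and a bounded loss $L$, let
$$v_m(A)=w_m\big[H_L(Y_{m,0})-H_L(Y_{m,0}\mid X_{m,-\delta}:\delta\in A,\ \delta\le H_m)\big],$$
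where $H_L$ denotes the least expected loss, as in [1]. This is the weighted reduction in inference error due to the delivered history.

### C. Problem Formulation

The value of a policy $\pi$ is
$$V(\pi)=\limsup_{n\to\infty}\frac1n\sum_{t<n}\sum_m\mathbb E\,v_m(A_m(t)).$$
Source $m$ has a nominal buffer size $B_m\ge1$ and $D_m\ge0$ spare positions. Either may be infinite. We compare two optima:

- $V_{\rm opt}$ is the supremum of $V(\pi)$ with buffers $B_m+D_m$, subject to $\sum_mc_m(t)\le N$ in every slot.
- $V_{\rm rel}$ is the supremum with buffers $B_m$, subject only to $\limsup_n\frac1n\sum_{t<n}\sum_m\mathbb E\,c_m(t)\le N$.

If all $D_m=0$, then $V_{\rm opt}\le V_{\rm rel}$. We assume $V_{\rm rel}>0$ throughout.

**Definition 1.** For $1\le R<\infty$, the *multiplexing efficiency* $\Gamma(N,R)$ is the infimum of $V_{\rm opt}/V_{\rm rel}$ over all $N$-channel systems with $H_m\le R(D_m+1)$ for every $m$.

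## III. The Cost of Sharing Channels: Main Results

Let
$$\Phi(x)=x-1-\ln x,\qquad \eta_N=\sqrt{(\ln N)/N},$$
and let $\alpha(N,R)\in(0,1]$ solve $\Phi(\alpha)=(\ln R)/N$.

**Theorem 1.** *For all $N\ge2$ and $R\ge1$,*
$$\alpha(N,R)-4\eta_N\ \le\ \Gamma(N,R)\ \le\ \alpha(N,R)+6\eta_N.\tag{1}$$
*For each finite $D$, the upper bound holds even among systems with $D_m=D$, $B_m=1$, unit transmission times, and Bayes predictors.*

*Proof.* See Section IV-C and Appendix E. ∎

Thus, as $N\to\infty$, the efficiency tends to one if and only if $\ln R=o(N)$. If $\ln N\ll\ln R\ll N$, the loss $1-\Gamma$ is asymptotic to $\sqrt{2(\ln R)/N}$. Up to the error term in (1), a longer window is fully compensated by a proportionally longer buffer.

The next result also covers small $N$, and it compares the two optima at equal buffer sizes.

**Theorem 2.** *Let $D_m=0$ for all $m$.*

*(a) If $B_m\ge H_m$ for all $m$, then $V_{\rm opt}\ge V_{\rm rel}/256$ for every $N\ge1$, and $V_{\rm opt}\ge(1-4\eta_N)V_{\rm rel}$ for $N\ge2$.*

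*(b) Every system with $M>N$ has $V_{\rm opt}\ge(N/M)V_{\rm rel}$. For all $M>N\ge1$ and every finite common buffer size, equality holds for some system with finite windows, unit transmission times, and Bayes predictors.*

*Proof.* See Appendix F. ∎

In the systems of part (b), enlarging the buffers multiplies the optimal gain by a factor of order $M/N$. The gain functions there are monotone, so this benefit is different from the preference for stale features found in [1].

For *signal-aware* operation, let the scheduler observe all features generated so far. Predictor $m$ chooses an action using the slot index, a random seed shared with the scheduler, and its delivered features of age at most $H_m$ with their generation times. Its gain is a bounded nonnegative function of that action and $Y_{m,t}$. Both optima now range over schedulers and predictors.

**Theorem 3.** *Suppose that the processes $(X_{m,t},Y_{m,t})_t$ have finite alphabets, are stationary, and are independent across $m$. If $N\ge2$ and $H_m\le R(D_m+1)$ for all $m$, then under signal-aware operation $V_{\rm opt}\ge(\alpha(N,R)-4\eta_N)V_{\rm rel}$.*

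*Proof.* See Appendix G. ∎

## IV. Scheduling for Inference Gain Maximization: A Separated Design

### A. Single-source Plans

An *$n$-slot plan* for source $m$ is a causal rule for submitting features in slots $0,\ldots,n-1$ from a buffer of size $B_m$. It uses only private randomness and that source's transmission times. Let $C_m$ be the total duration of its transmissions. Let $G_m$ be its total gain in these slots, omitting the first $H_m$ slots if $H_m<\infty$. A plan started at a later slot still earns at least $G_m$, whatever older features the predictor holds.

**Lemma 1.** *For each $\kappa\in(0,1)$, there are arbitrarily large $n$ and $n$-slot plans with*
$$\mathbb E\,C_m\le\tfrac32n,\qquad\sum_m\mathbb E\,C_m\le Nn,\qquad\sum_m\mathbb E\,G_m\ge(1-\kappa)nV_{\rm rel}.$$

*Proof.* See Appendix A. ∎

We repeat the plans, independently for each source. Fix $\beta\in(0,1)$. Divide $\mathbb Z$ into periods of length $n'=n+\lceil\kappa n\rceil$ with a uniformly random phase. Attach to each period a list of $n$ independent transmission times.

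Period $j$ is *cancelled* if some earlier period $j'$ lists a time greater than $(j-j')n'-n$. If it is not cancelled, then with probability $\beta$ the source runs its plan in that period, using the listed times. Transmissions from different periods never overlap. The cancellation probability is at most
$$\sum_{k\ge1}n\,\mathbb P(T>kn'-n)\le n\,\mathbb P(T>\kappa n)+\mathbb E(T-\kappa n)^+,$$
which is below $\kappa$ for large $n$.

These two-sided schedules are independent and stationary, and their mean channel uses $\rho_m$ sum to at most $\beta N$. The *nominal schedule* of a source keeps only the periods that begin at slots $t\ge0$. The total long-run nominal gain is at least
$$\beta(1-\kappa)^2(n/n')V_{\rm rel}.\tag{2}$$

### B. The Paced Multiplexer

The multiplexer is described in continuous time. Shift the schedule of source $m$ by an independent uniform offset $\omega_m\in(0,1)$. This makes its two-sided version stationary in continuous time. We call a nominal transmission a *job*.

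Fix $\theta\in(0,1)$. The jobs of each source are grouped into disjoint intervals $[s,e)$, called *sessions*. A session begins with a job, and the total duration $W$ of its jobs satisfies $W\le\theta(e-s)$. Unless stated otherwise, the sessions are the busy periods of the fluid queue
$$q_m(x)=\max_{0\le r\le x}\int_r^x(\chi_m(y)-\theta)\,dy,\tag{3}$$
where $\chi_m$ indicates the jobs of source $m$. A session may be infinite.

**Algorithm 1 (Paced multiplexer).** Number the sessions of all sources so that $s_1<s_2<\cdots$.

1. Session $i$ becomes eligible at time
$$b_i=\max\{s_i,\ a_{i-1}+\theta(s_i-s_{i-1})\},\qquad b_1=s_1.$$
2. It is admitted at the first time $a_i\ge b_i$ at which a channel is free.
3. It runs its jobs in order, each as early as possible but not before its nominal start. It releases the channel at time $f_i=\max\{e_i,a_i+W_i\}$.
4. A job begun at time $u$ is submitted in slot $\lfloor u\rfloor$. If its feature has left the buffer, the channel instead stays idle for a privately drawn transmission time.

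Holding the channel protects a source during bursts, when it has no idle time in which to recover from a delay. Step 1 limits the speed at which postponed sessions are replayed, so that recovery creates no new congestion.

**Lemma 2.** *Algorithm 1 is a causal policy that uses at most $N$ channels, and at most one per source. No feature is delivered before its nominal delivery slot.*

*Proof.* See Appendix B. ∎

Source $m$ is *on time* in slot $t$ if every job nominally submitted by slot $t$ has begun by slot $t$, and every job nominally delivered by slot $t$ has ended by slot $t$.

**Lemma 3.** *Let $N\ge2$ and $\theta=1-1/N$. Conditional on all random variables that define the schedule of source $m$, the probability that it is not on time in a given slot is at most*
$$\delta=19N^2e^{-N\Phi(\beta)}/\beta.$$

*Proof.* See Appendix C. ∎

### C. Proof of the Lower Bound in Theorem 1

Fix a source $m$ and a slot $t$. Consider the checkpoint slots $t,\ t-(D_m+1),\ t-2(D_m+1),\ldots$ that are at least $\max\{0,t-H_m\}$. There are at most $R+1\le2R$ of them. If $D_m=\infty$, the only checkpoint is $t$.

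Suppose the source is on time at every checkpoint. Take a nominally delivered feature of age at most $H_m$. Its nominal submission slot $S$ lies in $[t-H_m,t]$, so some checkpoint lies in $[S,S+D_m]$. The job was therefore delayed by at most $D_m$ slots, and its feature was still in the buffer. The job has also ended by slot $t$.

Hence the actual and nominal age sets agree on $[1,H_m]$, and the two gains coincide. By Lemma 3, this has conditional probability at least $1-2R\delta$. Gains are nonnegative, so (2), with $\kappa\to0$ and $n\to\infty$, gives
$$V_{\rm opt}\ge\big(\beta-38RN^2e^{-N\Phi(\beta)}\big)V_{\rm rel}.\tag{4}$$

For $0<x\le y\le1$,
$$\Phi(x)-\Phi(y)=\int_x^y(1/z-1)\,dz\ge(y-x)^2/2.\tag{5}$$
If $\alpha\le3\eta_N$, there is nothing to prove. Otherwise $N\ge7$, and we take $\beta=\alpha-3\eta_N$. By (5), $Re^{-N\Phi(\beta)}\le N^{-9/2}$. The term subtracted in (4) is then at most $38N^{-5/2}\le\eta_N$. ∎

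## V. Inference Tasks That Resist Multiplexing

The converses use predictors that need a complete sampling pattern, in any phase. Call nonempty sets $P_1,\ldots,P_M\subset\mathbb Z_K$ *$k$-colliding* if, for any $k$ distinct indices and any translates of the corresponding sets, some point lies in at least $N+1$ of the translates.

**Lemma 4.** *Suppose $P_1,\ldots,P_M$ are $k$-colliding and $\sum_m|P_m|\le NK$. For each finite $D\ge0$, there is a system with unit transmission times, Bayes predictors, $\{0,1\}$-valued gains, and window $H=(K+1)k(ND+1)$ such that:*

*(i) $V_{\rm rel}=M$, already with buffers of size one;*

*(ii) with buffers of size $D+1$, every feasible policy earns at most $k-1$ in every slot.*

*Proof.* See Appendix D. ∎

Random patterns give the upper bound in Theorem 1. Arithmetic progressions give Theorem 2(b).

## VI. Conclusions

For bounded nonnegative gains and many channels, the worst-case cost of channel sharing is determined by the ratio of receiver memory to spare transmitter buffer. Separate source design followed by task-independent multiplexing attains this limit.

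The worst-case tasks are synthetic, and the constants are not optimized. We have not determined the exact order of $1-\Gamma(N,R)$ when $R$ is bounded, or the best constant for one channel.

## Appendix A: Proof of Lemma 1

Choose a policy $\pi$ that is feasible for the relaxation and has $V(\pi)>(1-\kappa)V_{\rm rel}$. Let $n\to\infty$ along a sequence attaining the limit superior in $V(\pi)$. Plan $m$ runs $\pi$ for $n$ slots and simulates all other sources privately.

Then $C_m\le\sum_{t<n}c_m(t)+\max_{i\le n}T_{m,i}$, where the $T_{m,i}$ are the transmission times of source $m$. The maximum has mean $o(n)$ because $\mathbb E\,T_{m,1}<\infty$. Thus
$$\mathbb E\,C_m\le n+o(n),\qquad\sum_m\mathbb E\,C_m\le Nn+o(n),\qquad\sum_m\mathbb E\,G_m\ge nV(\pi)-o(n).$$
Let each plan stay silent with a suitable probability $o(1)$. This gives the stated inequalities. ∎

## Appendix B: Proof of Lemma 2

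*Feasibility.* The jobs of one source are disjoint in nominal time. By induction, the $l$-th job of session $i$ therefore ends at time
$$\max\{\text{its nominal end},\ a_i+\text{total duration of the first }l\text{ jobs}\}.\tag{6}$$
This is at most $f_i$.

For $j<i$, Step 1 gives $b_i\ge s_i$ and $b_i\ge a_j+\theta(s_i-s_j)$. Since $W_j\le\theta(e_j-s_j)$,
$$f_j\le b_i+(e_j-s_i)^+.\tag{7}$$
In particular, the earlier sessions of a source are over when its next session becomes eligible.

*Causality.* Every actual transmission time is a fresh independent sample. We may therefore identify it with the listed duration of its job, and draw the unused list entries privately.

The next job of a source depends only on private randomness and the durations of its earlier jobs. So, within a session, the next job and the closing time are known when they fall due. At time $x\ge a_{i-1}$, session $i$ is eligible exactly when
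$$s_i\le\min\{x,\ s_{i-1}+(x-a_{i-1})/\theta\}.$$
In that case its source holds no channel, by (7). The scheduler finds the session as the earliest pending job among the sources that hold no channel.

*Rounding.* A job run on $[u,u+T)$ uses slot $t$ exactly when $u<t+1\le u+T$. All jobs using slot $t$ thus run together just before time $t+1$, so both channel constraints hold.

The jobs that end in $[t,t+1)$ are exactly those acknowledged at the start of slot $t$. Hence the interval $[t,t+1)$ can be simulated at that moment. Finally, a job with nominal submission slot $S$ has $u\ge S+\omega_m$, so $\lfloor u\rfloor\ge S$. ∎

## Appendix C: Proof of Lemma 3

We use the maximal ergodic inequality [12]. If $h\ge0$ is a measurable stationary process, then for all $s$ and $\lambda>0$,
$$\mathbb P\Big(\int_r^sh>\lambda(s-r)\text{ for some }r<s\Big)\le\frac{\mathbb E\,h(0)}{\lambda}.\tag{8}$$
Let $Z(x)$ count the sessions with $s_i\le x<e_i$, and put $d_i=a_i-b_i$.

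*Step 1: Waiting time is bounded by nominal congestion.* We claim that if $Z(s)\le N-1$ and $0\le r\le s$, then
$$\sum_{i:\,r\le s_i\le s}d_i\le\int_r^sZ\,\mathbf 1\{Z\ge N\}.\tag{9}$$

At each instant of $[b_i,a_i)$, the channels are held by $N$ earlier sessions. By (7), each of their nominal intervals contains $s_i$. So $d_i>0$ implies $Z(s_i)>N$.

The set $\{Z\ge N\}\cap[r,s]$ is a finite union of disjoint intervals $[x,y)$ with $Z(y)\le N-1$. Fix one of them, and consider a waiting instant of a session $i$ with $s_i\in[x,y)$. The nominal intervals of the $N$ holders cannot all contain $y$. Hence some holder $j$ has $e_j\le y$, and we charge the instant to $j$.

The waiting intervals $[b_i,a_i)$ are disjoint. If $i$ is the first of these sessions to charge $j$, then by (7) the total charge to $j$ is at most
$$f_j-b_i\le e_j-s_i\le\big|[s_j,e_j)\cap[x,y)\big|.$$
Applied to successive sessions, this shows that each wait is finite. Summing over $j$ bounds the total by $\int_x^yZ$, which proves (9).

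*Step 2: Delays drain.* Step 1 of Algorithm 1 can be written as
$$a_i-s_i=\Big(a_{i-1}-s_{i-1}-\frac{s_i-s_{i-1}}N\Big)^++d_i.$$
Iterating gives
$$a_i-s_i=\max_{k\le i}\Big\{\sum_{l=k}^id_l-\frac{s_i-s_k}N\Big\}.$$
Suppose that $Z(s)\le N-1$ and that the right side of (9) is at most $(s-r)/N$ for all $r\in[0,s]$. Then $a_j-s_j\le(s-s_j)/N$ whenever $s_j\le s$. Equivalently,
$$a_j+\theta(s-s_j)\le s\qquad\text{whenever }s_j\le s.\tag{10}$$

*Step 3: A condition on the other sources.* Fix a slot $t$ and put $x=t+\omega_m$. Let $s$ be the start of the session of source $m$ that contains $x$. If there is none, let $s=x$. The time $s$ is fixed by the conditioning.

Let $Z^-$ count the sessions of the other sources, and put $g(z)=(z+1)\mathbf 1\{z\ge N-1\}$. Suppose that
$$\int_r^sg(Z^-)\le(s-r)/N\qquad\text{for all }r\in[0,s].\tag{11}$$
Then $Z^-\le N-2$ just before $s$. The offsets are almost surely distinct, so no other source starts a session at $s$. Hence $Z(s)\le N-1$. Also $Z\mathbf 1\{Z\ge N\}\le g(Z^-)$, so (10) holds.

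If $x$ lies in a session of source $m$, then (10) shows that this session was admitted at its nominal start. Otherwise, (10) shows that all earlier sessions of source $m$ are over by time $x$. In both cases the source is on time in slot $t$.

*Step 4: The probability of (11).* For $k\ne m$, let $\hat q_k$ be the queue (3) formed from the two-sided schedule, with the supremum over all $r\le x$. Then $q_k\le\hat q_k$. By (8), $\mathbb P(\hat q_k(x)>0)\le\rho_k/\theta$.

The stationary process $\hat Z=\sum_{k\ne m}\mathbf 1\{\hat q_k>0\}$ dominates $Z^-$ almost everywhere and is independent of source $m$. At each time, it is a sum of independent Bernoulli variables with mean $\mu\le\beta N/\theta\le\beta(N+2)$. For $z=1/\beta$,
$$\mathbb E\,g(\hat Z)\le z^{1-N}\,\mathbb E\big[(\hat Z+1)z^{\hat Z}\big]\le z^{1-N}(1+\mu z)e^{\mu(z-1)}\le\frac{(N+3)e^2}{\beta}\,e^{-N\Phi(\beta)}.$$
By (8), condition (11) fails with conditional probability at most $N\,\mathbb E\,g(\hat Z)\le\delta$. ∎

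## Appendix D: Proof of Lemma 4

Put $\ell=ND+1$ and $u=k\ell$, and define
$$\mathcal S_m=\{g\in\mathbb Z:\lfloor g/u\rfloor\bmod K\in P_m\}.$$
For $\varphi\in\mathbb Z$, call $\{\delta\in\{1,\ldots,H\}:\varphi-\delta\in\mathcal S_m\}$ a *required set*. Required sets are nonempty. Let $v_m(A)=1$ if $A$ contains a required set, and $v_m(A)=0$ otherwise.

*These are Bayes gains.* Let the targets be i.i.d. uniform bits. For every $t$ and every required set $A$, independently split $Y_{m,t}$ into $|A|$ random bits whose sum modulo two is $Y_{m,t}$. Place one of these bits in $X_{m,t-\delta}$ for each $\delta\in A$, as in [14].

The resulting process is stationary and has a finite alphabet. Features whose ages contain a required set determine the target. Any other collection of features is independent of it. The 0–1 loss with weight two therefore gives the gain $v_m$.

*Proof of (i).* Sending the fresh feature in every slot of $\mathcal S_m$ earns one in every slot $t\ge H$. Its mean channel use is $|P_m|/K$.

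*Proof of (ii).* Suppose $k$ sources earn one in slot $t$. Each has delivered all features generated in the intersection of $[t-H,t-1]$ with a translate of its set $\mathcal S_m$.

The block boundaries of each translate form one residue class modulo $u$. These $k$ classes cut $\mathbb Z_u$ into at most $k$ arcs. Hence some interval $J$ of $\ell$ slots lies within a single block of each translate. We may choose $J$ to begin in $[t-H,t-H+u)$, so that $J,J+u,\ldots,J+(K-1)u$ all lie in $[t-H,t-1]$.

Since the patterns are $k$-colliding, at least $N+1$ sources have delivered every feature generated in one of these intervals. With buffers of size $D+1$, those $(N+1)\ell$ features were submitted within $\ell+D$ slots. This is impossible, because $(N+1)\ell=N(\ell+D)+1$. ∎

## Appendix E: Proof of the Upper Bound in Theorem 1

If $\alpha(N,R)<1/N$, decrease $R$ until $\alpha=1/N$. This only shrinks the class of systems, and it raises $\alpha$ by at most $1/N$. We then have $\ln R\le N\ln N$.

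Put $\beta=\alpha+5\eta_N$. If $\beta\ge1$, the bound follows from $1/N\le\eta_N$ and a system with ratio one, such as a single source with $v(A)=\mathbf 1\{1\in A\}$.

Assume $\beta<1$, which forces $N>100$. By (5),
$$R\ge Re^{-N\Phi(\beta)}\ge N^{25/2}.\tag{12}$$
Set
$$k=4N^2,\qquad\rho=\frac{\beta N}k,\qquad M=\Big\lfloor\frac{N-1}\rho\Big\rfloor,\qquad K=\Big\lfloor\frac R{4N^3}\Big\rfloor-1.$$
Then $M\le4N^3$, $K\ge R/(8N^3)$, and $MK\le R$.

Include each point of $\mathbb Z_K$ in each $P_m$ independently with probability $\rho$. Let $p=\mathbb P(\mathrm{Bin}(k,\rho)\ge N+1)$. We have
$$\prod_{j=0}^N(1-j/k)\ge\tfrac34,\qquad(1-\rho)^k\ge e^{-\beta N-1/4},\qquad N!\le e\sqrt N(N/e)^N.$$
Therefore
$$p\ge\frac12\,e^{-\beta N}\frac{(\beta N)^{N+1}}{(N+1)!}\ge\frac{e^{-N\Phi(\beta)}}{11N^{3/2}}.$$
By (12), $pK\ge N^8/88\ge N^7$.

We bound three bad events.

- For fixed indices and translates, the $K$ points are independent trials. So the sets fail to be $k$-colliding with probability at most $(MK)^ke^{-pK}\le\exp(4N^3\ln N-N^7)<1/(2N)$.
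- Some set is empty with probability at most $Me^{-\rho K}<1/(2N)$.
- By Markov's inequality, $\sum_m|P_m|>NK$ has probability at most $1-1/N$.

Some outcome avoids all three. Lemma 4 then gives a system with $H\le(K+1)kN(D+1)\le R(D+1)$ and
$$\frac{V_{\rm opt}}{V_{\rm rel}}\le\frac kM\le\frac{\beta}{1-1/N-1/k}\le\beta+\frac2N.$$
Since $3/N\le\eta_N$, the upper bound in (1) follows. ∎

## Appendix F: Proof of Theorem 2

**Part (b).** Run a relaxed policy on a uniformly random set of $N$ sources, and simulate the others privately. This earns the fraction $N/M$ of its value.

For equality, choose distinct primes $p_1,\ldots,p_M\ge M$. Let $K=\prod_mp_m$ and $P_m=p_m\mathbb Z_K$. Then $\sum_m|P_m|\le K$, and the sets are $(N+1)$-colliding by the Chinese remainder theorem. Apply Lemma 4 with $D+1$ equal to the given buffer size.

**Part (a).** If $B_m\ge H_m$, a feature that has left the buffer would arrive with age greater than $H_m$. Idling in its place changes no gain. We may therefore treat the buffers as infinite, and Theorem 1 with $R=1$ gives the factor $1-4\eta_N$.

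It remains to prove the factor $1/256$. Assign each source permanently to an independent uniformly random channel. On each channel, run the one-channel version of Algorithm 1 with $\theta=1/4$. A source can now be delayed by the backlog created by its own previous session. We control this by lengthening sessions at random.

*Step 1: Lengthened sessions.* A session opens when a job starts and no session of that source is open. It stays open while $q_m>0$. While $q_m=0$, it closes at hazard rate $2/y$, where $y$ is the time since it opened. The inequality $W\le\theta(e-s)$ and Lemma 2 remain valid.

Consider one run of the plan from Lemma 1, and condition on its jobs. Let $L$ be the total length of its sessions. Then $L=4C_m+I$, where $I$ is the session time with $q_m=0$. The last session has a tail of order $y^{-2}$, so $\mathbb E\,L<\infty$. A closing at age $y$ contributes $y$ to $L$ and occurs at rate $2/y$. Hence $\mathbb E\,L=2\,\mathbb E\,I$, and so $\mathbb E\,L=8C_m$.

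In place of the periods of Section IV-A, use i.i.d. cycles. A cycle starts with one run of the plan and lasts $\lceil2(n+L)\rceil$ slots, plus independent idle slots that bring its mean length to $32n$. This is possible because $\mathbb E\,C_m\le3n/2$. Its sessions close within time $n+L$, so it ends with idle time at least $L$.

Take the stationary version of this cycle process, and keep the cycles that begin at slots $t\ge0$. In the stationary version, source $k$ has an open session with probability $\mathbb E\,C_k/(4n)$.

*Step 2: Two good events.* Fix a cycle of source $m$, and condition on its jobs, its offset, and its earlier cycles. Let $t$ be one of the cycle's first $n$ slots. Define $x=t+\omega_m$ and $s$ as in Appendix C. Let $\sigma(r)$ be the amount of time in $[r,x]$ not covered by jobs of source $m$.

Let $\mathcal E_1$ be the event that every session $[s',e')$ of source $m$ with $e'\le x$ satisfies
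$$e'-s'\le\sigma(e').\tag{13}$$
Sessions of earlier cycles satisfy (13) by construction. In the current cycle, let $\zeta$ be the first time up to $x$ at which an open session has age $y\ge\sigma(\zeta)$. No violation of (13) occurs before $\zeta$, and none occurs at all if there is no such time.

A session can close only during idle time. Its total hazard on $[\zeta,x]$ is therefore at most $\int_0^y2\,dz/(y+z)\le2\ln2$. So it stays open through $x$ with probability at least $1/4$, and $\mathbb P(\mathcal E_1)\ge1/4$.

Let $Z^-$ count the sessions of the other sources on the same channel. Let $\mathcal E_2$ be the event that
$$\int_r^sZ^-\le(s-r)/2\qquad\text{for all }r\in[0,s].$$
The process $Z^-$ is dominated by a stationary process of mean at most $\sum_k\mathbb E\,C_k/(4nN)\le1/4$. By (8), $\mathcal E_2$ has probability at least $1/2$ given all variables of source $m$. Thus $\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge1/8$.

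*Step 3: On these events the source has caught up.* On $\mathcal E_2$, every session of another source on this channel that starts before $s$ ends by $s$. Let $i$ index the session of source $m$ that starts at $s$. If there is none, add one of length zero for the analysis.

With one channel, $a_l=\max\{b_l,f_{l-1}\}$ for $l\ge2$. Hence
$$a_l\le\max\{s_l,\ e_{l-1},\ a_{l-1}+\theta(s_l-s_{l-1})+W_{l-1}\}.$$
Iterating, with $e_0=0$, gives some $j\le i$ such that, for $r=s_j$,
$$a_i\le\max\{r,e_{j-1}\}+\frac{s-r}4+\sum_{j\le l<i}W_l.\tag{14}$$

First suppose that $e_{j-1}\le r$, or that session $j-1$ belongs to another source. Then $(e_{j-1}-r)^+$ and the other sources' terms in the sum add up to at most $\int_r^sZ^-\le(s-r)/2$. The terms of source $m$ add up to at most $(s-r)/4$. So $a_i\le s$.

Otherwise session $j-1$ belongs to source $m$ and ends at some $e\in(r,s]$. The terms of source $m$ add up to at most $(s-e)/4$, and the others to at most $(s-r)/8$. By (13), $e-r\le\sigma(e)\le(s-e)+\sigma(s)$. Then (14) gives
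$$a_i-s\le\tfrac38\big[(e-r)-(s-e)\big]\le\sigma(s).$$

In both cases $a_i\le s+\sigma(s)\le x$, and the earlier sessions are over by time $a_i$. Jobs of source $m$ cover exactly $x-s-\sigma(s)$ of the interval $[s,x]$. By (6), every job of source $m$ that nominally ends by $x$ actually ends by $x$. The actual gain in slot $t$ therefore equals the nominal gain.

Each cycle thus earns at least $\mathbb E\,G_m/8$ in expectation, and cycles occur at rate $1/(32n)$. Summing over $m$ and letting $\kappa\to0$ gives $V_{\rm opt}\ge V_{\rm rel}/256$. ∎

## Appendix G: Proof of Theorem 3

A plan now includes the predictor's rule and may use the features of its own source. In Appendix A, plan $m$ also simulates the signals of the other sources. Since the sources are independent, this preserves its expected gain and channel use.

Repeat the plans as in Section IV-A. The phase of the periods, and a fresh seed for each period, are shared with the predictor. The predictor restarts its rule in each period and ignores features generated before that period.

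The phase, the lists, and the cancellations are independent of the signal. By stationarity, each run of the plan has the same expected gain and channel use as the original. The two-sided schedules are stationary and independent across sources. Lemma 2 still holds, because no job begins before its nominal start.

Lemma 3 holds with the entire signal and target sequence of source $m$ included in the conditioning. When the source is on time at all checkpoints, its predictor has exactly the nominal input and takes the nominal action. In all other cases its gain is nonnegative. Hence (4) holds, and the rest of Section IV-C applies. ∎
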